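# Polynomial time learning of LL(k) grammars from membership and equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract** Under cryptographic assumptions, context-free grammars cannot be learned in polynomial time from membership and equivalence queries. Even for simple deterministic grammars, the classical algorithms either conjecture grammars outside the class or need a sample that covers the target grammar. In this paper, we show that for every fixed $k$ and every fixed alphabet, LL($k$) grammars are exactly learnable in deterministic polynomial time from these two queries alone. Every hypothesis is an LL($k$) grammar, $\varepsilon$-rules are allowed, and counterexamples are arbitrary. For $k=1$, the time is also polynomial in the size of the alphabet. The same classes are therefore PAC learnable with membership queries under every sample distribution.

## 1 Introduction

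Angluin [1] showed that regular sets are learnable in polynomial time from membership and equivalence queries. Under cryptographic assumptions, this fails for context-free grammars [2]. It is therefore natural to ask whether the grammars used for deterministic parsing can be learned.

The first case is that of simple deterministic grammars [10]. Ishizaka [8] learned their languages with equivalence queries on general context-free grammars. Tajima, Tomita, Wakatsuki and Terada [16] used a representative sample. Tajima and Kotani [15] studied partitionable and unique path grammars, with hypotheses restricted to partitionable grammars. Their learner receives a special set of examples covering every nonterminal. Random examples can replace this set if the distribution gives every nonterminal enough weight. Other positive results use structural data [13], or concern congruential grammars [5], visibly pushdown grammars with suitable seed strings [9], or one-counter automata with minimal counterexamples [11].

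In this paper, we show that no special sample is needed at any level of the LL hierarchy. For fixed $k$ and a fixed alphabet, LL($k$) grammars are learnable in polynomial time with LL($k$) hypotheses. For LL(1) grammars, the alphabet need not be fixed. LL(1) grammars include all simple deterministic grammars, and they generate languages that are not prefix-free, such as arithmetic expressions. Equivalence of LL($k$) grammars is decidable [12], so our teacher is computable from the target grammar.

We first give learners that may ask whether a prefix has a short completion. Such a learner fixes one shortest completion for each stored prefix, and learns where each departure from it comes back. We then answer the extra queries by splicing known words. These answers may be wrong, but each failed run produces a shorter word for some nonterminal of the target.

The use of shortest words goes back to Korenjak and Hopcroft [10]. Related queries on prefixes and completions have been studied for regular sets [3][6]. Our analysis of counterexamples is a form of Shapiro's contradiction backtracing [14], on whose approach [8] is also based.

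## 2 Preliminaries and definitions

Let $G=(N,\Sigma,P,S)$ be a context-free grammar. Its size is the total length of its rules. We write $L(\gamma)$ for the language generated from $\gamma$, and call $\gamma$ *nullable* if $\varepsilon\in L(\gamma)$. Useless symbols are always removed. The grammar without rules generates $\emptyset$.

For a language $M$, let $u\backslash M=\{w\mid uw\in M\}$. Let $\mu(M)$ be the length of a shortest word of $M$, with $\mu(\emptyset)=\infty$.

Fix $k\ge1$ and let $\Delta=\Sigma^{\le k}$. The *window* $\lceil w\rceil$ is the prefix of $w$ of length $\min(k,|w|)$. We put $\lceil M\rceil=\{\lceil w\rceil\mid w\in M\}$.

### 2.1 LL(k) grammars

**Definition 1** *A grammar is LL($k$) if, for every left sentential form $xA\alpha$ with $x\in\Sigma^*$ and any two different rules $A\to\beta$ and $A\to\beta'$, the sets $\lceil L(\beta\alpha)\rceil$ and $\lceil L(\beta'\alpha)\rceil$ are disjoint.*

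Such a grammar is unambiguous and has no left recursion [12]. The property is preserved when rules are deleted. For fixed $k$, it can be tested in polynomial time [7].

We call a grammar *normal* if every rule is $A\to\varepsilon$ or $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^{\le2}$, and every nonterminal on a right side generates a nonempty word.

**Lemma 2** *An LL($k$) grammar of size $n$ has an equivalent normal LL($k$) grammar of size polynomial in $n$ and $|\Delta|$.*

Proof: A *chain* is a leftmost derivation $X\Rightarrow^*a\beta$ from one symbol, stopped as soon as a terminal is in front. A terminal has only the trivial chain.

Fix a left sentential form $xA\alpha$. Two chains from $A$ diverge before a terminal is in front, so their sets $\lceil L(a\beta\alpha)\rceil$ are disjoint. Hence $A$ has at most $|\Delta|$ chains. The path from $A$ to $a$ repeats no nonterminal, so $|\beta|\le n$.

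Take a new nonterminal $[\gamma]$ for $\gamma=S$ and for every suffix $\gamma$ of such a $\beta$. Add $[\gamma]\to\varepsilon$ if $\gamma$ is nullable. Add
$$[X_1\cdots X_m]\to a\,[\beta]\,[X_{i+1}\cdots X_m]$$
if $X_1\cdots X_{i-1}$ is nullable and $X_i\Rightarrow^*a\beta$ is a chain. The language is unchanged. Two rules for $[\gamma]$ abbreviate leftmost derivations that diverge before a terminal is in front, so the new grammar is LL($k$). Finally, erase from the right sides all symbols that generate only $\varepsilon$. □

### 2.2 Stacks and separated pairs

Let $G$ be a normal LL($k$) grammar for $L$. For $w\in L$, the *stack* $\alpha_i(w)$ is the string of nonterminals in the leftmost derivation of $w$ just after the $i$th letter is produced. We put $\alpha_0(w)=S$.

**Definition 3** *For $\Phi\subseteq\Delta$, let*
$$C(\Phi)=\{r\in\Sigma^+\mid \lceil r\varphi\rceil\in\Phi\text{ for some }\varphi\in\Phi\}.$$
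*A pair $(K,R)$ of languages is* separated *if there are no $t\in K$ and $r\in C(\lceil R\rceil)$ with $tr\in K$.*

Membership of $r$ in $C(\Phi)$ depends only on $\lceil r\rceil$.

**Lemma 4**

*(a) If $w,w'\in L$ have a common prefix of length $i+k-1$, then $\alpha_i(w)=\alpha_i(w')$.*

*(b) If $\gamma\delta$ is a suffix of a stack, then $(L(\gamma),L(\delta))$ is separated.*

*(c) A stack has fewer than $|\Delta|$ consecutive nullable symbols.*

Proof: (a) Up to the production of the $i$th letter, both derivations see the same windows, so they use the same rules.

(b) Some $x\gamma\delta$ with $x\in\Sigma^*$ is a left sentential form. Suppose that $t,tr\in L(\gamma)$, that $w,w'\in L(\delta)$, and that $\lceil rw\rceil=\lceil w'\rceil$. The derivations of $xtrw$ and $xtw'$ see the same windows at all positions up to $|xt|$. They therefore agree until the second has finished $\gamma$. Thus $tr=t$.

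(c) Let $A\delta$ be a suffix of a stack, where $A$ is nullable and generates a nonempty word. By (b), $\lceil L(A\delta)\rceil$ strictly contains $\lceil L(\delta)\rceil$. Both are nonempty subsets of $\Delta$. □

### 2.3 Queries

Let $L$ be the target language.

**Membership query** takes a word and returns whether it belongs to $L$.

**Equivalence query** takes an LL($k$) grammar $H$. It returns "yes" if $H$ generates $L$. Otherwise it returns an arbitrary word on which the two languages differ.

**Bounded prefix query** takes a word $x$ and a number $B$ in unary. It returns whether some word of $L$ of length at most $B$ begins with $x$. This query is only an intermediate tool.

The learner knows $k$ and $\Sigma$. It does not know the size $n$ of a smallest LL($k$) grammar for $L$. *Polynomial time* means that, at every moment, the time used is polynomial in $n$ and $\ell$. Here $\ell$ is the maximum of 1 and the lengths of the counterexamples received so far.

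The *distance* of $x$ is $d(x)=\mu(x\backslash L)$, and $x$ is *viable* if $d(x)<\infty$. One letter decreases the distance by at most one. Bounded prefix queries compare $d(x)$ with any given number. For viable $x$, they also find $d(x)$ and a shortest completion in time polynomial in $|x|$, $d(x)$ and $|\Sigma|$.

## 3 The learning algorithm

Our main result is the following.

**Theorem 5**

*(a) For every fixed $k\ge1$ and fixed alphabet $\Sigma$, LL($k$) grammars are exactly learnable in deterministic polynomial time from membership and equivalence queries, with LL($k$) hypotheses. The degree of the polynomial depends on $k$ and $|\Sigma|$.*

*(b) For $k=1$, this holds with $\Sigma$ as part of the input, in time polynomial in $n$, $\ell$ and $|\Sigma|$.*

This section gives a learner $A_1$ for (a), and Section 4 gives a learner $A_2$ for (b). Both use bounded prefix queries, which Section 5 removes. Both begin by submitting the grammar without rules, so we may assume $d(\varepsilon)\le\ell$. From now on, $G$ is a normal LL($k$) grammar for $L$ given by Lemma 2.

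The learner $A_1$ repeats three steps.

1. Construct a hypothesis from the stored prefixes and their branches.
2. Ask an equivalence query.
3. Use the counterexample to add or correct one branch.

### 3.1 Types of prefixes

Let $y=ps$ be viable, with $|s|=k$. Write $p=p_0u$ with $|u|=\min(k-1,|p|)$. By Lemma 4(a), all words of $L$ beginning with $p$ have the same stack $\alpha$ at position $|p_0|$.

Split $\alpha=\gamma\gamma'\delta$ as follows. The string $\gamma$ is the shortest prefix containing $2k$ non-nullable symbols, and $\gamma'$ is the shortest such prefix of the remainder. In either step, if too few symbols remain, take all of them. Put
$$K'_y=u\backslash L(\gamma),\qquad K_y=s\backslash K'_y,\qquad R_y=L(\gamma'\delta).$$
Either $R_y=\{\varepsilon\}$ or all words of $L(\gamma)$ have length at least $2k$. Hence
$$p\backslash L=K'_yR_y,\qquad y\backslash L=K_yR_y.\tag{1}$$
The pair $(K'_y,R_y)$ is separated by Lemma 4(b), and so is $(K_y,R_y)$.

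The *type* of $y$ consists of $us$, $\gamma\gamma'$, and one bit telling whether $\delta$ is empty. By Lemma 4(c), $|\gamma\gamma'|\le(4k+1)|\Delta|$. The number $\tau$ of types is therefore polynomial in $n$. Types are used only in the analysis.

For an integer $h$ and $\sigma\in\Delta$, define
$$E(x,h,\sigma)=\{w\mid d(xw\sigma)=h,\text{ and }d(xv)\ge h\text{ for every prefix }v\text{ of }w\sigma\}.$$
Bounded prefix queries decide membership in this set. Note that $E(\varepsilon,0,\varepsilon)=L$.

**Lemma 6** *If $y$ and $y'$ have the same type and $h>\mu(R_y)-2k$, then*
$$E(y,h,\sigma)=E(y',\,h+d(y')-d(y),\,\sigma).$$

Proof: Let $J=us\backslash L(\gamma\gamma')$, so that $y\backslash L=J\,L(\delta)$. If $\delta$ is empty, then $y\backslash L=y'\backslash L$ and we are done.

Otherwise $g=h-\mu(L(\delta))$ is positive. If no prefix of $v$ is in $J$, then $d(yv)=\mu(v\backslash J)+\mu(L(\delta))$. If $v\in J$, then both $d(yv)<h$ and $\mu(v\backslash J)<g$. Thus $w\in E(y,h,\sigma)$ iff $\mu(w\sigma\backslash J)=g$ and $\mu(v\backslash J)\ge g$ for every prefix $v$ of $w\sigma$. The right side of the lemma has the same description, with the same $J$ and $g$. □

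### 3.2 Filters and branches

For a language $E$ and $\Phi,V\subseteq\Delta$, define the *filtered language* $F=F(E,\Phi,V)$ by induction on length. A word $w$ belongs to $F$ iff

- $w\in E$ and $\lceil w\rceil\in V$, and
- there is no factorization $w=tr$ with $t\in F$ and $r\in C(\Phi)$.

For given $\Phi$ and $V$, membership of $w$ depends only on which of its prefixes are in $E$.

For $s\in V\cap\Sigma^k$, let $V_s$ be the set of $v\in\Delta$ for which there is no factorization $s=tr$ with $t\in F$, $r\ne\varepsilon$ and $rv\in C(\Phi)$. Induction on length gives
$$s\backslash F(E,\Phi,V)=F(s\backslash E,\Phi,V_s).\tag{2}$$

The learner keeps a list of viable words, called *representatives*, starting with $\varepsilon$. It fixes a shortest completion of each representative $x$. For $0\le i\le d(x)$, let $x[i]$ be $x$ followed by the first $i$ letters of this completion. Then $d(x[i])=d(x)-i$.

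A *branch* is a triple $b=(x,i,s)$ such that $s\in\Sigma^k$ and $y_b=x[i]s$ is viable. An installed branch has two pieces of data.

- Its *pointer* is the first representative not yet discarded for $b$. If all have been discarded, $y_b$ is appended to the list and becomes the pointer.
- Its *guess* is a pair $(j,\Psi)$ with $i\le j\le d(x)$ and $\Psi\subseteq\Delta$. Guesses are tried in nondecreasing order of $j$.

The guess says that the branch returns to $x[j]$ and is then followed by a window in $\Psi$. The *true guess* has $d(x[j])=\mu(R_{y_b})$ and $\Psi=\lceil R_{y_b}\rceil$. For this $j$, equation (1) shows that $x[j]\in x[i]K'_{y_b}$, and that the rest of the fixed completion is a shortest word of $R_{y_b}$.

When $d(x[j])\ge k$, let $\sigma_b$ be the next $k$ letters of the fixed completion after $x[j]$, and let $h_b=d(x[j])-k$.

**Lemma 7** *Suppose that $(j,\Psi)$ is the true guess of $b=(x,i,s)$, that $h\ge0$, and that $d(x[j])\ge h+2k$. Write $K=K_{y_b}$.*

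*(a) $F(E(y_b,h_b,\sigma_b),\Psi,\Delta)=K$.*

*(b) For all $\sigma,\Phi,V$ with $s\in V$,*
$$s\backslash F(E(x[i],h,\sigma),\Phi,V)=K\cdot F(E(x[j],h,\sigma),\Phi,\Psi).$$

Proof: Write $p=x[i]$, $q=x[j]$, $y=y_b$, $K'=K'_y$ and $R=R_y$. We use three facts.

(i) If $tr=t'r'$, where $t,t'\in K'$ and $\lceil r\rceil,\lceil r'\rceil\in\Psi$, then $t=t'$. Otherwise the longer of $t,t'$ extends the shorter by a word of $C(\Psi)$, contrary to separation.

(ii) If $t\in K'$, $|r|\ge k$ and $\lceil r\rceil\in\Psi$, then $ptr\backslash L=r\backslash R$. This follows from (1) and (i).

(iii) If $t\in K'$, $r\in R$ and $v$ is a prefix of $t\lceil r\rceil$, then $d(pv)\ge\mu(R)-k$. Indeed, let $vz=t'r'$ with $t'\in K'$ and $r'\in R$. If $|t'|<|v|-k$, then $t'$ is a proper prefix of $t$ and is followed in $tr$ by the window $\lceil r'\rceil$. This contradicts (i). Hence $|z|\ge|r'|-k$.

(a) Let $E=E(y,h_b,\sigma_b)$. For $t\in K$, we have $d(yt\sigma_b)\le h_b$. Together with (iii), this gives $K\subseteq E$.

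Let $w\in E-K$. Choose $z$ of length $h_b$ with $w\sigma_bz=tr$, where $t\in K$ and $r\in R$. Since $|\sigma_bz|=\mu(R)\le|r|$, we have $w=te$ with $e\ne\varepsilon$. Both $\sigma_b$ and $\lceil e\sigma_b\rceil=\lceil r\rceil$ belong to $\Psi$, so $e\in C(\Psi)$. By separation, no word of $K$ has such a factorization. Induction on length proves (a).

(b) All words of $E(p,h,\sigma)$ and $E(q,h,\sigma)$ have length at least $k$, because the distance must fall by at least $2k$. Thus $V_s=\Delta$. Also, the distance stays at least $h$ along $s$. By (2), the left side equals $F(E(y,h,\sigma),\Phi,\Delta)$.

Put $E'=\{r\in E(q,h,\sigma)\mid\lceil r\rceil\in\Psi\}$. We claim that $E(y,h,\sigma)=KE'$.

If $w\in E(y,h,\sigma)$, then $w\sigma z\in KR$ for some $z$ of length $h$. Since $\mu(R)\ge|\sigma z|+k$, we can write $w=tr$ with $t\in K$, $|r|\ge k$ and $\lceil r\rceil\in\Psi$. Now take any such $t$ and $r$. By (ii), $d(ytv)=d(qv)$ for all prefixes $v$ of $r\sigma$ with $|v|\ge k$. By (iii), all earlier distances on both sides are at least $h$. Hence $tr\in E(y,h,\sigma)$ iff $r\in E'$, which proves the claim.

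For $t\in K$ and $r\in E'$, fact (i) shows that the prefixes of $tr$ in $KE'$ are exactly the words $tr'$ where $r'\in E'$ is a prefix of $r$. Consequently $F(KE',\Phi,\Delta)=K\cdot F(E',\Phi,\Delta)$, which is the right side. □

### 3.3 Candidates of nonterminals and rules

The nonterminals of the hypothesis $H$ are tuples $Z=[x,i,h,\sigma,\Phi,V]$. Here $x$ is a representative, $0\le i\le d(x)$, $0\le h\le d(x[i])$, $\sigma\in\Delta$, and $\Phi,V\subseteq\Delta$. The *intended language* of $Z$ is
$$I(Z)=F(E(x[i],h,\sigma),\Phi,V).$$
We write $L_H(Z)$ for the language it actually generates. A tuple with $h$ out of range has empty intended language and receives no rules. The start symbol is $[\varepsilon,0,0,\varepsilon,\{\varepsilon\},\Delta]$, whose intended language is $L$.

Call $s\in\Sigma^k$ *usable* for $Z$ if $s\in V$ and $d(x[i]s')\ge h$ for every prefix $s'$ of $s$. No word of $I(Z)$ begins with an unusable $s$.

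The rules for $Z$ are of three kinds. For the last two, $b=(x,i,s)$ ranges over the installed branches with $s$ usable. Its guess is $(j,\Psi)$, its pointer is $x'$, and $e=d(x')-d(y_b)$.

- **Short rules.** $Z\to w$ for every $w\in I(Z)$ with $|w|<k$.
- **Tail rules.** If $d(x[j])<h+2k$, then
$$Z\to s\,[x',0,h+e,\sigma,\Phi,V_s].$$
- **Call rules.** If $d(x[j])\ge h+2k$, then
$$Z\to s\,[x',0,h_b+e,\sigma_b,\Psi,\Delta]\,[x,j,h,\sigma,\Phi,\Psi].$$

Before submitting $H$, the learner left-factors it. It introduces $(Z,u)$ for $|u|<k$, and identifies $Z$ with $(Z,\varepsilon)$. A short rule $Z\to u$ becomes $(Z,u)\to\varepsilon$. A rule $Z\to uc\beta$ with $|uc|=k$ becomes $(Z,u)\to c\beta$. For $|uc|<k$, it adds $(Z,u)\to c\,(Z,uc)$.

**Lemma 8** *The left-factored hypothesis is LL($k$).*

Proof: Let $Z$ have last components $\Phi,V$. The rules give $\lceil L_H(Z)\rceil\subseteq V$.

First, every window that can follow $Z$ in a derivation belongs to $\Phi$. This holds initially, and the last nonterminal of a rule inherits $\Phi$. In a call rule, the second nonterminal has no short rules, so its words have length at least $k$. Their windows lie in $\Psi$, as required for the first nonterminal.

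Second, suppose that $Z\to u$ is a short rule and $ur\in L_H(Z)$ with $r\ne\varepsilon$. We claim that $r\notin C(\Phi)$. If $ur$ comes from a short rule, this is the definition of the filter. If it comes from a tail rule, it follows from the definition of $V_s$. A call rule cannot occur, since it requires $d(x[i])\ge h+2k$, which excludes short rules.

These two facts exclude a conflict between $(Z,u)\to\varepsilon$ and another rule. The other rules for $(Z,u)$ begin with different letters. □

### 3.4 Equivalence check and update of a branch

Call $(Z,w)$ *wrong* if $w$ belongs to exactly one of $I(Z)$ and $L_H(Z)$. A counterexample gives a wrong pair at the start symbol.

In a wrong pair, $w=sw'$ for a usable $s\in\Sigma^k$. Let $b=(x,i,s)$. The learner proceeds as follows.

(step 1) If $b$ is not installed, then $w\in I(Z)$, so $y_b$ is viable. Install $b$ and stop.

(step 2) Compare the following two sets on all prefixes of $w'$. For a tail rule, use $E(y_b,h,\sigma)$ and $E(x',h+e,\sigma)$. For a call rule, use $E(y_b,h_b,\sigma_b)$ and $E(x',h_b+e,\sigma_b)$. If they differ, discard the pointer and stop.

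(step 3) For a tail rule $Z\to sZ_1$, the pair $(Z_1,w')$ is wrong by (2). Continue with it.

(step 4) For a call rule $Z\to sZ_1Z_2$, look for a factor of $w'$ that forms a wrong pair with $Z_1$ or $Z_2$. If there is one, continue with it. Otherwise discard the guess and stop.

```
OUTPUT: an LL(k) grammar for L;
begin
    submit the grammar without rules, and output it on "yes";
    representatives := (ε);  branches := ∅;
    repeat
        construct H and ask an equivalence query;
        if the answer is "yes" then output H and terminate;
        follow steps 1-4 until one branch is installed or changed;
    until (forever)
end.
```

Figure 1: The learning algorithm $A_1$

### 3.5 Correctness and complexity

**Lemma 9** *For fixed $k$ and $\Sigma$, $A_1$ learns LL($k$) grammars in polynomial time from bounded prefix and equivalence queries.*

Proof: A true guess is never discarded. Suppose that step 4 discards one. By step 2 and Lemma 7(a), $I(Z_1)$ agrees with $K_{y_b}$ on the prefixes of $w'$. No wrong pair was found, so $w\in L_H(Z)$ iff $w'\in K_{y_b}I(Z_2)$. By Lemma 7(b), this holds iff $w\in I(Z)$, a contradiction.

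It follows that every current guess satisfies $d(x[j])\ge\mu(R_{y_b})$. In both cases of step 2, the level used at $y_b$ therefore exceeds $\mu(R_{y_b})-2k$. By Lemma 6, a pointer of the same type as $y_b$ is never discarded. Hence the representatives other than $\varepsilon$ have different types, and there are at most $\tau+1$ representatives.

When step 1 installs $b$, we have $d(y_b)\le|w'|+k+h\le\ell+d(x)$. Thus every representative has distance at most $D=(\tau+1)\ell$ and length at most $\tau(D+k)$.

There are at most $(\tau+1)(D+1)|\Sigma|^k$ branches. Each has at most $\tau+1$ pointers and $(D+1)2^{|\Delta|}$ guesses. Steps 3 and 4 shorten the word, so every counterexample installs or changes a branch after at most $\ell$ descents. The hypotheses and all queries have polynomial size. The learner stops only on "yes", so its output is correct. □

## 4 LL(1) grammars over large alphabets

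The learner $A_1$ enumerates sets of windows, and its types contain long strings of nullable symbols. For $k=1$, the learner $A_2$ avoids both.

### 4.1 Branches and their updates

Let $k=1$. By Lemma 4(a), the stack depends only on the prefix read. For viable $y=pc$, let the stack after $p$ be $\gamma A\delta$, where $\gamma$ is erased and $A\to c\beta$ is applied. Redefine
$$K'_y=L(\gamma A),\qquad K_y=L(\beta)=c\backslash K'_y,\qquad R_y=L(\delta).$$
Equation (1) still holds. The *type* of $y$ is now $K_y$, so there are $\tau\le|P|$ types. We omit the subscript $y$ when it is clear.

Let $\mathrm{first}(R)$ be the set of first letters of words of $R$. Let $\mathrm{fl}(K)$ be the set of letters $v$ such that $tv$ is a prefix of a word of $K$ for some $t\in K$. This is the followlast set of [4]. We have $\mathrm{fl}(K)\subseteq\mathrm{fl}(K')$, and separation says that $\mathrm{fl}(K')\cap\mathrm{first}(R)=\emptyset$. Hence, if $u$ is a prefix of a word of $K$,
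$$yu\backslash L=(u\backslash K)R.\tag{3}$$
If also $yuv$ is viable for a letter $v$, exactly one of two things happens. Either $uv$ is again a prefix of a word of $K$, or $u\in K$ and $v\in\mathrm{first}(R)$. In the second case, we say that $v$ *leaves* $K$. The same statements hold for $p$ and $K'$.

For $T\subseteq\Sigma$, let $M(x,h,T)$ be the set of words $w$ such that $d(xw)=h$ and every prefix $uv$ of $w$, with $v\in\Sigma$, satisfies
$$d(xu)>h,\qquad\text{or}\qquad d(xu)=h\text{ and }v\in T.$$

Representatives and pointers are as before. Instead of a guess, a branch $b=(x,i,c)$ has a *level* $h_b$ and sets $T_b\subseteq U_b\subseteq\Sigma$. Initially $h_b=\min(d(x[i]),d(y_b))$ and both sets are empty. Put $j_b=d(x)-h_b$ and $M_b=M(y_b,h_b,T_b)$. The *ends* of $b$ are $x[j_b]$ and the words $y_bt$ with $t\in M_b$.

There are three updates, each of which requires evidence.

- **Split.** Given ends $q_1,q_2$ and a word $r$ beginning with $v\notin U_b$, such that $q_1r\in L$ and $q_2r\notin L$, add $v$ to $U_b$.
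- **Allow.** Given $t\in M_b$ and $v\in U_b-T_b$ with $y_btv$ viable, add $v$ to $T_b$.
- **Drop.** Given an end $q$ and $v\in U_b$ with $d(qv)<h_b$, decrease $h_b$ by one and empty both sets.

The learner stores the evidence for every update.

**Lemma 10** *Let $K,R$ belong to $y_b$. The following always hold.*

*(a) $h_b\ge\mu(R)$. If equality holds, then $U_b\cap\mathrm{first}(R)=\emptyset$ and $T_b\subseteq\mathrm{fl}(K)$.*

*(b) Every word of $M_b$ is a prefix of a word of $K$. Let $x'$ have the type of $y_b$, and put $h'=h_b+d(x')-d(y_b)$. Then $h'\ge0$ and $M(x',h',T_b)=M_b$. Moreover, $d(x'uv)-h'=d(y_buv)-h_b$ for $u\in M_b$ and $v\in T_b$.*

Proof: We first derive (b) from (a). Let $R'=R_{x'}$. Then $h'-\mu(R')=h_b-\mu(R)\ge0$. A letter can leave $K$ only when the distance is $\mu(R)$, or $\mu(R')$ after $x'$. For the letters under consideration, this forces equality in (a) and forces the letter to be in $T_b\subseteq\mathrm{fl}(K)$. Such a letter is in neither $\mathrm{first}(R)$ nor $\mathrm{first}(R')$. Thus no letter leaves $K$, and (3) gives (b).

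Statement (a) holds initially by (1). Suppose that $h_b=\mu(R)$ before an update. By (b) and (3), every end $q$ lies in $x[i]K'$. If $r$ begins with a letter of $\mathrm{first}(R)$, then $qr\in L$ iff $r\in R$, so Split cannot add that letter. If $v\in U_b$ and $qv$ is viable, then $v$ does not leave $K'$. Hence $d(qv)\ge\mu(R)$, and Drop is impossible. If also $q=y_bt$, then $v\in\mathrm{fl}(K)$, so Allow preserves (a). When $h_b>\mu(R)$, all three updates clearly preserve (a). □

### 4.2 Consistency check

The *frame* of a branch $a$ with pointer $x$ is $f_a=(x,h,T_a)$, where $h=h_a+d(x)-d(y_a)$. If $h<0$, the learner discards the pointer. The *root frame* is $(\varepsilon,0,\Sigma)$.

A branch $b=(x,i,c)$ is *active* in a frame $(x,h,T)$ if $d(x[i])>h$, or if $d(x[i])=h$ and $c\in T$. It is *nested* in this frame if $h_b>h$, or if $h_b=h$ and $U_b\subseteq T$. Every branch of $\varepsilon$ is nested in the root frame.

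**Lemma 11** *Suppose that an installed branch $b$ is active but not nested in $f_a=(x,h,T_a)$. Then the learner can either update $a$ or conclude that $x$ does not have the type of $y_a$.*

Proof: We first find one of the following obstructions.

(O1) Words $u_1,u_2\in M(x,h,T_a)$ and a word $r$ beginning with $v\notin T_a$, such that $xu_1r\in L$ and $xu_2r\notin L$.

(O2) A word $u\in M(x,h,T_a)$ and $v\in T_a$ with $d(xuv)<h$.

If the initial level of $b=(x,i,c)$ was below $h$, then $d(x[i])=h$, $c\in T_a$ and $d(x[i]c)<h$. This gives (O2).

Otherwise $b$ has been at level $h$. While it was there with $U_b\subseteq T_a$, its ends lay in $x\,M(x,h,T_a)$. If some Split at this level added a letter outside $T_a$, the first such Split gives (O1). If there was none, then $b$ has left this level, since it is not nested. Its Drop gives (O2).

The learner now tries to repeat the obstruction after $y_a$. We show that this succeeds if $x$ and $y_a$ have the same type $K$. Let $R=R_{y_a}$.

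For (O2), it checks that $u\in M_a$ and $d(y_auv)<h_a$, and applies Drop. Lemma 10(b) guarantees both conditions.

For (O1), it checks that $u_1,u_2\in M_a$, which again follows from Lemma 10(b). It then looks for a nonempty prefix $r'$ of $r$ with
$$d(y_au_1r')\le|r|-|r'|+d(y_a),\qquad d(y_au_2r')\ne d(y_au_1r').\tag{4}$$

To see that one exists, apply (3) at $x$. Some prefix $r_0$ of $r$ has $u_1r_0\in K$ and $u_2r_0\notin K$. Let $r'$ be the shortest prefix of $r_0$ with $\mu(u_1r'\backslash K)\ne\mu(u_2r'\backslash K)$. It is nonempty because $d(xu_1)=d(xu_2)$. Write $r'=r''v'$ with $v'\in\Sigma$.

By minimality, $u_2r''$ is a prefix of a word of $K$. If it belongs to $K$, then so does $u_1r''$, and $v'\in\mathrm{fl}(K)$. Thus $v'$ does not leave $K$. It follows that $d(y_au_mr')=\mu(u_mr'\backslash K)+\mu(R)$ for $m=1,2$, where $\infty$ is allowed. This proves (4).

Extend $r'$ by a shortest completion on the side with smaller distance. The result begins with $v$ and distinguishes the ends $y_au_1$ and $y_au_2$. The learner applies Split if $v\notin U_a$, and then applies Allow. □

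Before each equivalence query, $A_2$ applies Lemma 11 until every active branch is nested. When the attempt to repeat an obstruction fails, it discards the pointer of $a$.

### 4.3 The hypothesis and the equivalence check

The nonterminals are $Z=[f,i,V]$, where $f=(x,h,T)$ is a frame, $d(x[i])\ge h$, and $V$ is empty or one of the sets $U_b$. The intended language $I(Z)$ consists of the words of $M(x[i],h,T)$ that do not begin with a letter of $V$. The start symbol uses the root frame, $i=0$ and $V=\emptyset$. Its intended language is $L$.

There is a rule $Z\to\varepsilon$ if $d(x[i])=h$. For every installed active branch $b=(x,i,c)$ with $c\notin V$, there is a rule
$$Z\to c\,Z_1Z_2,\qquad Z_1=[f_b,0,\emptyset],\quad Z_2=[f,j_b,U_b].$$

We check that this grammar is LL(1). By induction on derivations, no letter of $T$ can follow a nonterminal of the frame $(x,h,T)$. The symbol $Z_2$ inherits this property from $Z$. For $Z_1$, the first letters of $Z_2$ avoid $U_b\supseteq T_b$. If $Z_2$ is nullable, nesting gives $T_b\subseteq T$, so the letters following $Z$ also avoid $T_b$. Finally, the other rules of a nullable $Z$ all begin with letters of $T$, so there is no conflict.

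Let $(Z,w)$ be wrong. Then $w=cw'$ with $c\notin V$, and $b=(x,i,c)$ is active. If $b$ is not installed, then $w\in I(Z)$ and the learner installs it. Otherwise it chooses a factorization $w'=tr$ as follows. Any installation, update or discard ends the processing of the counterexample.

**Case $w\in L_H(Z)$.** Take $t\in L_H(Z_1)$ and $r\in L_H(Z_2)$. If $(Z_1,t)$ or $(Z_2,r)$ is wrong, continue with it. Otherwise, if $t\notin M_b$, discard the pointer of $b$.

**Case $w\in I(Z)$.** Let $t$ be the longest prefix of $w'$ in $M_b$. It exists because the distance starts at $d(y_b)\ge h_b$ and ends at $h\le h_b$. If $r$ begins with $v\in T_b$, then $d(y_btv)<h_b$, since otherwise the next visit to level $h_b$ would give a longer $t$. In this case apply Drop. If $r$ begins with a letter of $U_b-T_b$, apply Allow. Otherwise, if $t\notin I(Z_1)$, discard the pointer.

In all remaining cases, $t\in M_b\cap I(Z_1)$ and $r$ does not begin with a letter of $U_b$. Since $b$ is active and nested,
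$$w\in I(Z)\iff r\in M(y_bt,h,T),\qquad r\in I(Z_2)\iff r\in M(x[j_b],h,T).$$

Suppose that exactly one of $w\in I(Z)$ and $r\in I(Z_2)$ holds. This is always so in the first case. Then $d(y_btr')\ne d(x[j_b]r')$ for some nonempty prefix $r'$ of $r$, and the smaller value is at most $|r|+h$. Extend $r'$ by a shortest completion on that side and apply Split.

Otherwise we are in the second case, with $t\in I(Z_1)$ and $r\in I(Z_2)$. Since $w\notin L_H(Z)$, one of $(Z_1,t)$ and $(Z_2,r)$ is wrong. Continue with it.

### 4.4 Correctness and complexity

**Lemma 12** *$A_2$ learns LL(1) grammars from bounded prefix and equivalence queries in time polynomial in $n$, $\ell$ and $|\Sigma|$.*

Proof: By Lemmas 10 and 11, a pointer of the correct type is never discarded. As in Lemma 9, there are at most $\tau+1$ representatives, each of distance at most $D=(\tau+1)\ell$ and of polynomial length.

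There are at most $(\tau+1)(D+1)|\Sigma|$ branches. Each has at most $\tau+1$ pointers and $(D+1)(2|\Sigma|+1)$ updates. Every counterexample, and every application of Lemma 11, installs or changes a branch. There are therefore $O((\tau+1)^3\ell^2|\Sigma|^2)$ such events.

Evidence obtained from a counterexample has polynomial length. An application of Lemma 11 increases the greatest length of a stored word by at most $|y_a|+d(y_a)$, beyond the lengths of the words $x[i]$. Hence all evidence, queries and hypotheses have polynomial size. □

## 5 Construction of prefix answers from membership queries

Let $\mathcal A$ be $A_1$ or $A_2$. We simulate it while keeping a finite set $Y$ of words that is closed under factors. Initially $Y=\{\varepsilon\}$.

For the analysis, put $\nu(A)=\mu(Y\cap L(A))$ for $A\in N$, and extend $\nu$ additively to $N^*$. Nullable symbols have $\nu=0$. A word is *improving* if, for some $A$, it has a factor in $L(A)$ shorter than $\nu(A)$.

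Let $G_Y$ consist of the $\varepsilon$-rules of $G$ and the rules $A\to a\beta$ with $\nu(A)\le1+\nu(\beta)<\infty$. It is an LL($k$) grammar for a sublanguage $L_Y$ of $L$. By induction, every word derived from $A$ in $G_Y$ has length at least $\nu(A)$.

The procedure $\mathrm{Walk}(x,B)$ answers a bounded prefix query. Let $x_i$ be the prefix of $x$ of length $i$. Using membership queries, it computes $w_0,\ldots,w_{|x|}$ in order.

- $w_0$ is a shortest word of $Y\cap L$.
- $w_{i+1}$ is a shortest word of $L$ of the form $x_{i+1}y_1\cdots y_{3k}z$, where $y_1,\ldots,y_{3k}\in Y$ and $z$ is a suffix of $w_i$.

If $w_i$ does not exist or is longer than $B$, the procedure stops with "no". Otherwise it *records* $w_i$. If it records $w_{|x|}$, it answers "yes".

**Lemma 13** *Let $i\le|x|$, and suppose that $w_0,\ldots,w_{i-1}$ were recorded and are not improving. If $w\in L$ begins with $x_i$ and $\nu(\alpha_i(w))<\infty$, then $w_i$ exists and*
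$$|w_i|\le i+\nu(\alpha_i(w)).$$

Proof: For $i=0$, this is the definition of $\nu(S)$. We pass from $i$ to $i+1$.

Since $w_i$ is not improving, each symbol $A$ of $\alpha_i(w_i)$ yields at least $\nu(A)$ letters in $w_i$. The induction hypothesis, applied to $w_i$ itself, shows that each yields exactly $\nu(A)$ letters.

Let $w\in L$ begin with $x_{i+1}$ and have $\nu(\alpha_{i+1}(w))<\infty$. By Lemma 4(a), $w$ and $w_i$ have the same stack at position $\max(0,i-k+1)$. From there, follow $w_i$ to position $i$ and $w$ to position $i+1$. Let $\delta$ be the part of the common stack untouched by both, and write $\alpha_{i+1}(w)=\gamma\delta$.

Producing one letter removes at most one non-nullable symbol and adds at most two symbols. Thus $\gamma$ has at most $2k$ new symbols and at most $k-1$ old non-nullable symbols. Some product of $3k$ words of $Y$ is therefore in $L(\gamma)$ and has length $\nu(\gamma)$. Also, $w_i$ has a suffix in $L(\delta)$ of length $\nu(\delta)$. Together they give a candidate for $w_{i+1}$ of the required length. □

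**Lemma 14** *Let $w\in L-L_Y$ be not improving. For some prefix $u$ of $w$ and some $s\in\Delta$, $\mathrm{Walk}(us,|w|)$ records an improving word.*

Proof: All nonterminals in the derivation of $w$ have finite $\nu$. Hence its leftmost derivation has a step $uA\delta\Rightarrow ua\beta\delta$ with $\nu(A)>1+\nu(\beta)$. Let $i=|u|$. Replace every symbol of $\beta\delta$ by a shortest word of $Y$ that it generates. This gives $w^*\in L$ with
$$|w^*|=i+1+\nu(\beta\delta)<i+\nu(A\delta)=i+\nu(\alpha_i(w^*))\le|w|.$$

Let $s$ be the window of $w^*$ after $u$. Suppose that $\mathrm{Walk}(us,|w|)$ records no improving word. Apply Lemma 13 with $w$ at positions up to $i$, and with $w^*$ at later positions. At those later positions, the stack symbols of $w^*$ have their yields in $Y$, so the bound in Lemma 13 is at most $|w^*|$. The walk therefore finishes and records a word $w'$ that begins with $us$ and has $|w'|\le|w^*|$.

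If $|s|=k$, then $\alpha_i(w')=\alpha_i(w^*)$ by Lemma 4(a). If $|s|<k$, then $w'=us=w^*$. In both cases $|w'|<i+\nu(\alpha_i(w'))$. Thus $w'$ is improving, a contradiction. □

**Proof of Theorem 5:** The learner works in phases $m=1,2,\ldots$. In phase $m$, it keeps $Y$ fixed and runs $\mathcal A$ from the beginning for at most $m$ steps.

- A bounded prefix query is answered by Walk.
- An LL($k$) hypothesis is passed to the teacher. On "yes", the learner outputs it and stops. A counterexample is passed to $\mathcal A$, and is also recorded if it belongs to $L$.
- If $\mathcal A$ cannot continue, or produces a hypothesis that is not LL($k$), the run is abandoned.

After the run, the learner calls $\mathrm{Walk}(us,|w|)$ for every word $w$ recorded during the run, every prefix $u$ of $w$, and every $s\in\Delta$. It then adds to $Y$ all factors of all words recorded in the phase, including those of these last calls.

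Fix any moment, and let $\ell$ refer to this moment. Lemma 9 or 12 gives a polynomial bound $Q\ge\ell$ on the running time of $\mathcal A$, valid for all LL($k$) targets no larger than $G$ and all counterexamples of length at most $\ell$. We claim that every unsuccessful completed phase $m>Q$ records an improving word of length at most $Q+1$.

Suppose not. The words recorded during the first $Q+1$ steps have length at most $Q+1$, and so do those recorded by their additional walks. By Lemma 14, all the former belong to $L_Y$. We check that all answers during these steps are correct for the target $L_Y$.

- A "yes" from Walk comes with a recorded word, which is in $L_Y$.
- Suppose that $w\in L_Y$ begins with $x$ and $|w|\le B$. Then $i+\nu(\alpha_i(w))\le B$ for every $i\le|x|$. By Lemma 13, Walk answers "yes".
- A positive counterexample is recorded, so it belongs to $L_Y$. A negative counterexample is outside $L\supseteq L_Y$.

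Thus $\mathcal A$ has a legal run for $G_Y$. It is not abandoned, and it receives "yes" to an equivalence query within $Q$ steps. This answer comes from the real teacher, so the phase is successful. The contradiction proves the claim.

Each unsuccessful phase after phase $Q$ therefore decreases
$$\sum_{A\in N}\min(\nu(A),Q+2).$$
Hence at most $Q+|N|(Q+2)+1$ phases have begun.

The number and lengths of the words added in phase $m$ are polynomial in $m$, $\ell$ and $|\Delta|$, independently of $|Y|$. So $Y$ always has polynomial size. Since $k$ is fixed, every call of Walk takes polynomial time. For $A_2$, all these bounds are also polynomial in $|\Sigma|$. □

Angluin's conversion [1] replaces the $i$th equivalence query by a test on $O((i+\log(1/\theta))/\eta)$ random labelled examples. It gives the following result.

**Theorem 15** *Under the assumptions of Theorem 5(a) or (b), and for every distribution on $\Sigma^*$, a learner with membership queries and random labelled examples outputs an LL($k$) grammar of error at most $\eta$ with probability at least $1-\theta$. Its time is polynomial in $n$, $1/\eta$, $\log(1/\theta)$ and the length of the longest example drawn, and in case (b) also in $|\Sigma|$.* □

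## 6 Conclusions

We have shown that two classes are learnable in polynomial time from membership and equivalence queries, with hypotheses in the same class:

- LL($k$) grammars, for fixed $k$ and a fixed alphabet;
- LL(1) grammars over arbitrary finite alphabets.

For these classes, neither a special sample nor a restriction on the sample distribution is needed. The output has size polynomial in $n$ and $\ell$ (and in $|\Sigma|$ for LL(1)), but it need not be minimal. We leave open whether, for $k\ge2$, the time can also be made polynomial in $|\Sigma|$.

## References

[1] Angluin, D.: Learning regular sets from queries and counterexamples. Info. and Comp., **75** (1987) 87–106

[2] Angluin, D., Kharitonov, M.: When won't membership queries help? J. of Comp. and Syst. Sci., **50** (1995) 336–355

[3] Becerra-Bonache, L., Dediu, A. H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. Proc. of ICGI 2006, LNCS **4201** (2006) 281–292

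[4] Brüggemann-Klein, A., Wood, D.: One-unambiguous regular languages. Info. and Comp., **142** (1998) 182–206

[5] Clark, A.: Distributional learning of some context-free languages with a minimally adequate teacher. Proc. of ICGI 2010, LNCS **6339** (2010) 24–37

[6] Fernando, E., Rubin, S., Gopinath, R.: Example-free learning of regular languages with prefix queries. arXiv:2504.02170 (2025)

[7] Hunt, H. B., Szymanski, T. G., Ullman, J. D.: On the complexity of LR(k) testing. Comm. ACM, **18** (1975) 707–716

[8] Ishizaka, H.: Polynomial time learnability of simple deterministic languages. Machine Learning, **5** (1990) 151–164

[9] Jia, X., Tan, G.: V-Star: Learning visibly pushdown grammars from program inputs. arXiv:2404.04201 (2024)

[10] Korenjak, A. J., Hopcroft, J. E.: Simple deterministic languages. Proc. of 7th Symp. on Switching and Automata Theory (1966) 36–46

[11] Mathew, P., Penelle, V., Sreejith, A. V.: Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525 (2025)

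[12] Rosenkrantz, D. J., Stearns, R. E.: Properties of deterministic top-down grammars. Info. and Cont., **17** (1970) 226–256

[13] Sakakibara, Y.: Learning context-free grammars from structural data in polynomial time. Theor. Comp. Sci., **76** (1990) 223–242

[14] Shapiro, E. Y.: Algorithmic Program Debugging. MIT Press (1983)

[15] Tajima, Y., Kotani, Y.: A context-free learning on restricted sample distributions. IPSJ SIG Technical Report, 2006-AL-108(2) (2006)

[16] Tajima, Y., Tomita, E., Wakatsuki, M., Terada, M.: Polynomial time learning of simple deterministic languages via queries and a representative sample. Theor. Comp. Sci., **329** (2004) 203–221
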